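# Ranking $k$ Items Is Worth $k$ Scores: Near-Optimal Human-in-the-Loop Classification on Arbitrary Pools

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranking queries train classifiers in fewer interactions than labels, but existing guarantees do not say how many fewer when the items come from a fixed pool of arbitrary geometry. We determine the worst-case answer, up to polylogarithmic factors, for linear scores and Plackett–Luce responses. Given any $n$ items in $\mathbb R^d$, the task is to classify every item whose score is at least $\epsilon$ in magnitude. With rankings of $2\le k\le d$ items, the optimal number of queries is
$$\widetilde\Theta\!\left(\frac dk\left(1+\frac{\min\{d,\log n\}}{\epsilon^2}\right)\right),$$
where the hidden factors do not depend on $n$. An annotator who reported all $k$ perceived scores as real numbers would not improve this rate. Selection queries lose the factor $k$, and labels can be exponentially worse. Without noise, polylogarithmically many rankings of $d$ items classify a pool of any size. The main tool is a geometric dichotomy: either a pool is covered by few flats of half the dimension, or a small part of it contains many independent near-ties, whatever the classifier.

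## I. Introduction

Classifiers for subjective attributes, such as the sentiment of a word, are trained on human judgments, and these judgments are expensive. Martín-Urcelay, Lee, Bloch and Rozell [1] observed that perceived scores are close to linear in off-the-shelf embeddings. They used this to model an annotator who ranks a set of items or selects from it. In their experiments, such queries need far fewer interactions than labels.

Theory does not yet account for this gain. The upper bound in [1] assumes that every answer carries a fixed amount of information. That amount is what one wishes to know, and under noise it tends to zero [2, Lemma 2.3]. It also depends on the pool. A learner can show only the items it has, and these need not include $k$ items whose order is uncertain in $k$ independent ways. This leaves the basic question open: *does a ranking of $k$ items do the work of $k$ measurements on every pool, and could another question do better?* We answer it in the minimax sense, with the following contributions.

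- **A $k$-fold speedup on every pool.** We give an algorithm with the rate stated in the abstract. It needs no prior, no distribution on the items and no assumption on information gain. It depends polylogarithmically on the range of the scores.
- **Near-optimality among all questions.** A matching lower bound holds even if the annotator reveals the perceived scores themselves. We also determine the rate of selection queries.
- **Few rounds of interaction.** The queries are issued in polylogarithmically many batches, even when the pool is exponentially large.

The closest earlier result is due to Kane, Lovett, Moran and Zhang [3]. They classify a pool with a margin using $\widetilde O(d\log n)$ noiseless labels and comparisons, and they ask about noise that confuses nearby scores. Their algorithm sorts about $d$ items in each of $\log n$ rounds, and $\log n$ can be of order $d$. With rankings of $d$ items it can therefore take about $d$ queries, where ours takes polylogarithmically many. Hopkins et al. [4] extend that approach to pairwise comparisons with persistent noise, a different model from ours. For Plackett–Luce rankings, a gain from longer lists is known in parameter estimation [5] and in policy learning [6], with bounds that contain terms exponential in the score range. We borrow two ideas: inference from consecutive differences of a sorted sample [3], and the use of ties to learn directions orthogonal to the unknown vector, which Cohen-Addad et al. [7] apply to exact ties under integer weights.

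Section II presents the response model and the algorithm. Section III proves the upper and lower bounds. The Appendix contains the auxiliary lemmas.

## II. Proposed Method

The method has two stages. The first compresses the pool to quasi-polynomially many representatives, by collecting pairs of items with nearly equal scores. The second classifies the representatives.

### A. Human Response Model

The learner knows a pool $\mathcal X\subset\mathbb R^d$ of $n\ge3$ items, a bound $B\ge1$ and a tolerance $0<\epsilon\le B$. We use the score model of [1], with scores measured in units of the noise. An intercept is represented by a constant coordinate.

**Assumption II.1.** Item $x$ has score $s(x)=\theta^Tx\in[-B,B]$ for an unknown $\theta$. A query shows at most $k$ distinct items. The annotator perceives $s(x)+g_x$, where the $g_x$ are independent standard Gumbel variables. Answers to different queries are independent given $\theta$ and the queries.

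We consider four query types.

- A *label* query returns $+1$ with probability $1/(1+e^{-s(x)})$, and $-1$ otherwise.
- A *selection* query returns one item, with probability proportional to $e^{s(x)}$ (or to $e^{-s(x)}$), and a fresh label of that item.
- A *ranking* query returns the order of the perceived scores and a label for each item. The labels may be fresh, or may come from cutting the list at an independent standard Gumbel threshold. In both cases each label has the law above.
- A *score* query reveals all perceived scores and a fresh label for each item. It simulates any question answered from these data.

Write $\prec$ for the order of the true scores, with equal scores ordered by a fixed known rule. A *noiseless* annotator ranks according to $\prec$ and labels by the sign of $s$.

A labeling $z:\mathcal X\to\{\pm1\}$ is *$\epsilon$-correct* if $z(x)=\operatorname{sign}s(x)$ whenever $|s(x)|\ge\epsilon$. The learner must find one with probability $1-\delta$. Table I summarizes the results.

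**Table I.** Worst-case number of queries, with $\ell=\min\{d,\log n\}$, for $2\le k\le d$, $n\ge3d$, $B\ge8\epsilon$ and $\delta=1/3$.

| Query type | Number of queries |
|---|---|
| Label | at least $\frac13\min\{n,e^{(d-1)/16},e^{B/8}\}-2$ |
| Selection | $\widetilde\Theta\big(d\,(1+\ell/\epsilon^2)\big)$ |
| Ranking | $\widetilde\Theta\big(\frac dk(1+\ell/\epsilon^2)\big)$ |
| Score | $\widetilde\Theta\big(\frac dk(1+\ell/\epsilon^2)\big)$ |

### B. Learning from Ties

Let $L=\lceil C_0\log(2dB/(\epsilon\delta))\rceil$ for a large absolute constant $C_0$. The notation $\widetilde O$ hides fixed powers of $L$, which we do not optimize. Set
$$\alpha=\frac{\epsilon}{20},\quad \kappa=L^{-10},\quad \beta=\frac1{100L},\quad D=dL^{12},\quad N=DL^7,\quad \tau=\frac{\alpha}{\sqrt D},\quad M=\lceil e^L\rceil .$$
We take $C_0$ so large that each fixed polynomial in $L,d,B/\epsilon,1/\delta$ occurring below is at most $e^{L/4}$. A set $Y$ is *small* if $\log|Y|\le2L^3$.

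Choose from the pool a maximum-volume basis of its span. By Cramer's rule, every item has coordinates in $[-1,1]$ in this basis. After rescaling, and padding with zeros if necessary, we may assume
$$\|\theta\|\le\alpha,\qquad \|x-y\|\le R:=2dB/\alpha\quad(x,y\in\mathcal X).\tag{1}$$

A *tie* is a pair of items with $|s(x)-s(y)|\le\omega$. Here $\omega=\max\{1,\tau\}$ for the noisy annotator and $\omega=\tau$ for the noiseless one. The algorithm keeps a list $U$ of pairwise disjoint ties. Identifying a pair with its difference $u$, put
$$V=I+\sum_{u\in U}uu^T .$$
For a positive definite $H$, write $|v|_H^2=v^TH^{-1}v$.

To *harvest* a sequence of ties, scan it and add a pair to $U$ whenever neither of its items occurs in $U$ and $|x-y|_V^2>\kappa$. This is the only way $U$ grows, so $|U|<D$ by Lemma A.1.

The Appendix constructs three subroutines. Each runs in $\widetilde O(1)$ batches.

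- **Cluster**$(Y)$, for small $Y$, uses $\widetilde O(d/k)$ rankings. It enlarges $U$ and partitions $Y$ into at most $M$ clusters, within which $|x-y|_V^2\le4\kappa$ (Lemma A.5).
- **Estimate**$(Y)$, for any $Y$ with $|Y|\ge3$, uses $\widetilde O\big(\frac dk(1+\min\{d,\log|Y|\}/\epsilon^2)\big)$ rankings. It returns $\widehat\theta$ such that (Lemma A.2)
$$|(\widehat\theta-\theta)^T(x-y)|\le3\alpha\quad\text{for all }x,y\in Y\text{ with }|x-y|_V\le1.\tag{2}$$
- **Classify**$(Y)$, for small $Y$, uses $\widetilde O\big(\frac dk(1+\epsilon^{-2})\big)$ rankings. It returns labels with $z(x)s(x)\ge-8\alpha$ on $Y$ (Lemma A.6).

For the noiseless annotator, all three use $\widetilde O(d/k)$ rankings.

### C. Algorithm

Sampling resolves only a fraction of the pool per batch, which is too slow for a large pool. We instead look for a small subset whose clustering must teach many new directions, wherever its ties turn out to lie. The next lemma says that such a subset exists unless the dimension can be halved without any query.

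**Lemma II.2 (Dichotomy).** Consider finitely many finite sets in $\mathbb R^d$, each of diameter at most $e^L$, and let $q\ge0$. At least one of the following holds.

**(a)** There is a subspace $F'$, spanned by at most $q$ within-set differences, such that each set splits into fewer than $2M^L$ parts, within which $\operatorname{dist}(x-y,F')^2\le4(L+1)$.

**(b)** There are at most $q+1$ *bundles*, each consisting of at most $2M^L$ points of one set, with the following property. Whenever each bundle is colored with $M$ colors, there are vectors $w_1,\dots,w_t$, each a difference of two equally colored points of one bundle, such that
$$q/2<t<D,\qquad \log\det\Big(I+\sum_{i\le t} w_iw_i^T\Big)\ge\frac t{L+2}.$$

The proof is in the Appendix. Algorithm 1 maintains a partition $\mathcal C$ of the pool into *groups*, together with a subspace $F$ that nearly contains all within-group differences.

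**Algorithm 1: Compress and Classify**

1. Set $U\leftarrow\emptyset$, $F\leftarrow\mathbb R^d$ and $\mathcal C\leftarrow\{\mathcal X\}$.
2. While $F\ne\{0\}$:
   - Let $P$ be the orthogonal projection onto $V^{-1/2}F$. Apply Lemma II.2, with $q=\frac12\dim F$, to the images of the groups under $x\mapsto3L\,PV^{-1/2}x$.
   - In case (a), split the groups accordingly and set $F\leftarrow V^{1/2}F'$.
   - In case (b), take one preimage of each bundle point in its group, and run Cluster on these items.
3. Set $\widehat\theta\leftarrow$ Estimate$(\mathcal X)$. Cut each group into bins according to $\lfloor\widehat\theta^Tx/\alpha\rfloor$.
4. Run Classify on one representative per bin. Give each item the label of its representative.

## III. Results

### A. Sample Complexity Upper Bound

Call an event *exceptional* if its probability given the past is at most $e^{-L/4}$. The analysis involves $\widetilde O(d)$ exceptional events, so their total probability is at most $\delta$. All guarantees for the subroutines are understood outside these events. The algorithm is stopped if it exceeds its query budget.

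**Theorem III.1.** Let $2\le k\le d$ and $\ell=\min\{d,\log n\}$. For every pool and every $\theta$ satisfying Assumption II.1, Algorithm 1 returns an $\epsilon$-correct labeling with probability at least $1-\delta$, using
$$\widetilde O\!\left(\frac dk\left(1+\frac{\ell}{\epsilon^2}\right)\right)$$
ranking queries. For the noiseless annotator it uses $\widetilde O(d/k)$ ranking queries. In both cases it issues them in $\widetilde O(1)$ batches.

*Proof.* We bound the two kinds of iteration in step 2, and then check the output.

*Iterations of type (a).* Each at least halves $\dim F$, so there are at most $\log_2d+1\le L$ of them. We claim that after $i$ of them every within-group difference $v$ satisfies
$$\min_{w\in F}|v-w|_V^2\le i/L\le1.\tag{3}$$
This holds initially and is preserved when $V$ grows. During an iteration, use the coordinates $v\mapsto V^{-1/2}v$, in which $V=I$. This change does not increase lengths, so the sets passed to Lemma II.2 have diameter at most $3LR\le e^L$. In case (a) we have $F'\subseteq F$, and hence
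$$\operatorname{dist}(v,F')^2=\operatorname{dist}(v,F)^2+\operatorname{dist}(Pv,F')^2\le\frac iL+\frac{4(L+1)}{9L^2}\le\frac{i+1}L .$$

*Iterations of type (b).* Let $f=\dim F$, and use the same coordinates. The set passed to Cluster is small. Let $\Sigma\preceq I$ be the inverse of the matrix $V$ after the call. We show that $\Sigma$ has shrunk substantially on $F$.

Color each bundle point by the cluster of its preimage. Lemma II.2 gives a matrix $X$ whose $t>f/4$ columns $v_i$ are within-group differences. With $G=X^TPX$, it satisfies
$$\log\det(I+9L^2G)\ge\frac t{L+2},\qquad v_i^T\Sigma v_i\le4\kappa,\qquad\|(I-P)X\|_{\rm F}^2\le t.\tag{4}$$
The second inequality is the guarantee of Cluster, and the third is (3).

Every eigenvalue $\lambda$ of $G$ has $1+\lambda\le1+DR^2\le e^L$. Therefore
$$\log(1+9L^2\lambda)\le9L^2\log(1+\lambda)\le9L^2\,\frac{\lambda\,(1+\log(1+\lambda))}{1+\lambda}\le9L^2(L+1)\frac{\lambda}{1+\lambda}.$$
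Summing over the eigenvalues gives, for large $L$,
$$g:=\operatorname{tr}\big(G(I+G)^{-1}\big)\ge4tL^{-5}.$$

Put $Q=PX(I+G)^{-1}$. Both $Q$ and $PXQ^T$ have rank at most $t$ and operator norm at most one. Thus $\|Q\|_{\rm F}^2\le t$, and (4) gives $\|XQ^T\|_{\rm F}^2\le2t$. Since $\Sigma^2\preceq\Sigma$, we also have $\|\Sigma X\|_{\rm F}^2\le4\kappa t$. By the Cauchy–Schwarz inequality,
$$g=\operatorname{tr}(Q^T\Sigma X)+\operatorname{tr}\big(P(I-\Sigma)XQ^T\big)\le2tL^{-5}+\sqrt{2t}\,\|P(I-\Sigma)\|_{\rm F}.$$
It follows that
$$\operatorname{tr}\big(P(I-\Sigma)P\big)\ge\|P(I-\Sigma)\|_{\rm F}^2\ge2tL^{-10}\ge\tfrac12fL^{-10}.\tag{5}$$

Now let the columns of $E$ be an orthonormal basis of $F$ in the coordinates of (1), and set $\Phi=\log\det(E^TV^{-1}E)$. Since $I\preceq V\preceq e^LI$, we always have $-fL\le\Phi\le0$. The iteration changes $\Phi$ by the log-determinant of $P\Sigma P$ on the range of $P$. By (5) and $\log x\le x-1$, this change is at most $-\frac12fL^{-10}$.

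Hence there are at most $2L^{11}$ iterations of type (b) for each $F$. Step 2 therefore uses $\widetilde O(d/k)$ rankings in $\widetilde O(1)$ batches.

*The output.* When $F=\{0\}$, (3) gives $|x-y|_V\le1$ within each group, so (2) applies. In particular $|\widehat\theta^T(x-y)|\le2B+3\alpha$, and each group has at most $e^L$ bins. There are at most $(2M^L)^Le^L\le\exp(2L^3)$ representatives, so they form a small set.

By (2), scores in one bin differ by at most $4\alpha$. The guarantee of Classify then yields $z(x)s(x)\ge-12\alpha>-\epsilon$ for every item. Thus $z$ is $\epsilon$-correct. Adding the costs of Estimate and Classify completes the proof. $\square$

Step 2 needs only $\widetilde O(d/k)$ rankings even under noise. The pool size enters the bound only through the final estimation step.

### B. Lower Bounds for All Query Types

**Theorem III.2.** Let $2\le k\le d$, $n\ge3d$, $B\ge8\epsilon$ and $b=\min\{d,\lfloor\log_3(n/d)\rfloor\}$. Suppose a learner is $\epsilon$-correct with probability $2/3$ on every instance of Assumption II.1 with at most $n$ items. For an absolute constant $c>0$, the following hold in the worst case.

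1. With score queries, it shows at least $cd(1+b/\epsilon^2)$ items, counted with repetition.
2. With selection queries, it makes at least $cd(1+b/\epsilon^2)/\log(2k)$ queries.
3. With labels, it makes at least $\frac13\min\{n,e^{(d-1)/16},e^{B/8}\}-2$ queries.

*Proof.* First take the standard basis as the pool, with $\theta$ uniform on $\{\pm\epsilon\}^d$. A learner that shows fewer than $d$ items succeeds with probability at most $1/2$. A deterministic learner making $T$ selection queries has at most $(2k)^T$ outputs, so success requires $(2k)^T\ge\frac23 2^d$. Randomized learners follow by averaging. This proves parts 1 and 2 when $b/\epsilon^2\le256$.

Otherwise $b>16\epsilon$, and we use Assouad's method [10]. Take $\lfloor d/b\rfloor$ disjoint blocks of $b$ coordinates, covering $d'\ge d/2$ coordinates in all. The pool consists of the vectors with entries in $\{-1,0,1\}$ that are supported on one block. It has at most $n$ items. Let $\theta$ be uniform on $\{\pm\eta\}^{d'}$ with $\eta=8\epsilon/b$. Then all scores lie in $[-B,B]$.

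If two parameters differ in $h$ coordinates of a block, some item has score $h\eta$ under one and $-h\eta$ under the other. A labeling that is $\epsilon$-correct for both therefore forces $h<b/8$. Decoding the output to any compatible parameter gives expected Hamming error at most $(\frac13+\frac23\cdot\frac18)d'=\frac5{12}d'$.

Let $\mathbb P_\theta$ be the law of the transcript, and let $\theta^i$ be $\theta$ with coordinate $i$ flipped. The expected Hamming error is at least $\frac12\sum_i(1-\mathbb E\,\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^i}))$. Pinsker's and Jensen's inequalities now give
$$\sum_i\mathbb E\,\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^i})\ge d'/18.\tag{6}$$

Shifting a score by $\sigma\in[-1,1]$ produces divergence $e^\sigma-1-\sigma\le\sigma^2$ in its perceived value, and at most $\sigma^2/8$ in its label. For a selection with probabilities $p_x$ and exponents shifted by $\sigma_x\in[-1,1]$, the divergence is
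$$\log\sum_xp_xe^{\sigma_x}-\sum_xp_x\sigma_x\le\sum_xp_x\sigma_x^2 .$$
The label of the selected item adds at most one eighth of the last sum.

Each item is affected by at most $b$ flips, and each flip shifts its score by $2\eta\le1$. By the chain rule, the left side of (6) grows by at most $\frac98b(2\eta)^2=288\epsilon^2/b$ per item of a score query. It grows by at most the same amount per selection query. This proves parts 1 and 2.

For part 3 we hide a single positive item, as in [11]. Let $m=\min\{n,\lfloor e^{(d-1)/16}\rfloor\}$. Hoeffding's inequality for random sign vectors gives unit vectors $u_1,\dots,u_m\in\mathbb R^{d-1}$ with $|u_i^Tu_j|\le1/2$ for $i\ne j$. Take $x_i=(1,u_i)$ and $\theta=\frac B2(-\frac34,u_j)$ with $j$ uniform. Item $j$ has score $B/8$, and all others have scores in $[-5B/8,-B/8]$.

Fix the learner's randomness and follow its run on $T$ negative answers. This run queries at most $T$ items, and its output is correct for at most one $j$. For any other $j$, success requires a positive answer on a negative item along this run. Hence $\frac23\le(T+1)/m+Te^{-B/8}$, which proves the claim. $\square$

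Since $\ell=O(b\log(2d))$, the two theorems give Table I. For the upper bound on selection, note that Algorithm 1 with $k=2$ uses only comparisons and labels, and selection queries supply both.

### C. Consequences for Cost-Aware Query Selection

Suppose that ranking $j$ items takes time $t(j)$, for $2\le j\le d$. Part 1 of Theorem III.2 counts items, so it also covers learners that mix list lengths. Under the conditions of Table I, the least worst-case annotation time is therefore
$$\widetilde\Theta\!\left(d\left(1+\frac\ell{\epsilon^2}\right)\min_j\frac{t(j)}j\right).$$
One fixed list length is optimal up to polylogarithmic factors, namely the one with the least time per item. The ranking times fitted in [1] are nearly proportional to $j$. Under that model, longer lists mainly save interactions, and the exponential saving in time over labels is already obtained with pairs.

## IV. Conclusion and Future Work

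We determined the worst-case sample complexity of ranking and selection queries on arbitrary pools, up to polylogarithmic factors. Rankings attain the rate of real-valued score reports, and they do so in few batches.

Several limitations remain. The logarithmic exponents are large. The bundles of Lemma II.2 are found by exhaustive search, although small pools need only Classify and avoid this search. Our algorithm differs from the greedy information-gain rule of [1], and we do not know whether that rule attains the same rate. Finally, we rely on independent answers to repeated questions, and persistent errors are not covered.

## Appendix: Auxiliary Lemmas and Proofs

### A. Geometry

Write $\Gamma_H(A)=\log\det(H+A)-\log\det H$. For vectors $w_1,\dots,w_t$ and $H^{(i)}=H+\sum_{j<i}w_jw_j^T$, the matrix determinant lemma gives
$$\Gamma_H\Big(\sum_iw_iw_i^T\Big)=\sum_i\log\big(1+|w_i|^2_{H^{(i)}}\big).\tag{7}$$
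We call $w_1,\dots,w_t$ a *$c$-sequence over $H$* if $|w_i|^2_{H^{(i)}}>c$ for all $i$. The greatest length of such a sequence is a form of eluder dimension [9]. The next bound is the standard elliptical potential argument [8].

**Lemma A.1.** If $H\succeq I$ and $c\ge\kappa$, every $c$-sequence over $H$ of vectors of norm at most $e^L$ has length less than $D$.

*Proof.* For a sequence of length $D$, (7) is at least $D\kappa/2=dL^2/2$. It is also at most $d\log(1+De^{2L})\le4dL$, a contradiction. $\square$

**Proof of Lemma II.2.** Let $\rho_c(H,S)$ be the greatest length of a $c$-sequence over $H$ with terms in $S-S$. We build bundles one at a time, starting from $H_0=I$.

At step $i$, look inside one of the given sets for a set $S^*$ of $2M^L$ points with $|x-y|^2_{H_{i-1}}>L+1$ for all distinct $x,y\in S^*$. If there is one, define
$$r_j=\min\big\{\rho_{L+1-j}(H_{i-1},S):S\subseteq S^*,\ |S|=2M^j\big\},\qquad0\le j\le L .$$
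Then $r_0\ge1$ and $r_L<D<2^L$. Hence $r_{j+1}\le2r_j$ for some $j<L$.

Let the bundle $S_i$ attain $r_{j+1}$, and put $c_i=L-j$ and $\rho_i=r_{j+1}\ge1$. Obtain $H_i$ from $H_{i-1}$ by adding $ww^T$ for each term $w$ of a longest $c_i$-sequence in $S_i-S_i$. This construction has two properties.

- Every $v\in S_i-S_i$ has $|v|^2_{H_i}\le c_i$, since the sequence cannot be extended.
- Every subset of $S_i$ with at least $|S_i|/M$ points has, among its differences, a $(c_i+1)$-sequence over $H_{i-1}$ of length $t_i=\lceil\rho_i/2\rceil$. This follows from $r_j\ge\rho_i/2$.

Stop as soon as $\sum_i\rho_i>q$, or when no $S^*$ exists. Let $H$ be the last matrix.

Suppose that $\sum_i\rho_i\le q$ at the end. Let $F'$ be the span of all added vectors. In each given set, a maximal separated subset has fewer than $2M^L$ points. Assign each point to the nearest of these in $|\cdot|_H$. Within a part, $|x-y|_H^2\le4(L+1)$. Since $H$ is the identity on $F'^\perp$, we have $\operatorname{dist}(v,F')\le|v|_H$. Thus (a) holds.

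Otherwise there are at most $q+1$ bundles, and $\sum_i\rho_i<D$ by Lemma A.1. Fix a coloring. In the largest color class of $S_i$, take the sequence from the second property, and let $A_i$ be the sum of its outer products. The total length $t=\sum_it_i$ satisfies $q/2<t<D$.

Define $\psi_i(A)=\Gamma_{H_{i-1}}(A)-\Gamma_{H_i}(A)$. By (7) and the two properties,
$$\psi_i(A_i)\ge t_i\log(c_i+2)-t_i\log(c_i+1)\ge\frac{t_i}{L+2}.$$
The function $\psi_i$ is nondecreasing on positive semidefinite matrices, because its gradient is $(H_{i-1}+A)^{-1}-(H_i+A)^{-1}\succeq0$. For $A=\sum_iA_i$, telescoping gives
$$\Gamma_I(A)\ge\Gamma_I(A)-\Gamma_H(A)=\sum_i\psi_i(A)\ge\sum_i\psi_i(A_i)\ge\frac t{L+2}.$$
This is (b). $\square$

### B. Measurements

One ranking supplies $k$ labels, or one comparison for each of $\lfloor k/2\rfloor$ pairs. For a pair with score difference $\Delta$, the comparison is a sign with mean $\tanh(\Delta/2)$. Comparisons of disjoint pairs are independent.

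Call a pair $(x,y)$ *faint* if $x=y$, or if the annotator is noisy and $|\Delta|\le1/4$. A *test* of a pair has two outputs.

- It *flags* every faint pair, and it flags only ties.
- It reports the pair's order under $\prec$ or abstains. It is never wrong, and it abstains only on faint pairs.

A pair with $x=y$ is flagged, and the test abstains. For other pairs the noiseless case is immediate. With noise, $O(L)$ comparisons estimate $\Delta$, clipped to $[-8,8]$, within $1/8$ by Hoeffding's inequality. We flag if the estimate has magnitude at most $1/2$, and abstain if it has magnitude at most $1/8$. Thus $\widetilde O(d)$ tests cost $\widetilde O(d/k)$ rankings in one batch. The tested pairs may overlap, since only a union bound is used.

A *probe* of an item $y$ uses $O(L(1+\epsilon^{-2}))$ labels. It returns an estimate $\widehat c(y)$ of $s(y)$, clipped to $[-8,8]$, with error at most $\min\{\alpha,1\}$. The sign $z(y)$ of this estimate satisfies $z(y)s(y)\ge-\alpha$. For the noiseless annotator, a probe is a single label.

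**Lemma A.2.** Estimate can be implemented as stated in Section II-B.

*Proof.* Given estimates $\widehat s_u$ of $\theta^Tu$, set $\widehat\theta=V^{-1}\sum_{u\in U}u\,\widehat s_u$. For $|v|_V\le1$ and $c_u=u^TV^{-1}v$, we have $\|V^{-1}v\|^2+\sum_uc_u^2=|v|_V^2\le1$, and
$$(\widehat\theta-\theta)^Tv=-\theta^TV^{-1}v+\sum_uc_u(\widehat s_u-\theta^Tu).$$
The first term has magnitude at most $\alpha$ by (1). Biases of at most $\tau$ in the $\widehat s_u$ contribute at most $\tau\sqrt D=\alpha$. If $\omega=\tau$, we may therefore take $\widehat s_u=0$ and make no queries.

Otherwise $\omega=1$. For independent comparisons $Z_1,Z_2,\dots$ of the pair $u$, consider
$$\sum_{j=0}^{L-1}\frac2{2j+1}Z_1\cdots Z_{2j+1}.$$
Its mean is a truncation of the series for $2\operatorname{artanh}(\mathbb EZ_1)=\theta^Tu$. Since $|\mathbb EZ_1|\le1/2$, its bias is at most $4^{-L}\le\tau$. Its magnitude is at most $2L$.

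Let $\widehat s_u$ be the average of $r$ independent copies, and put $\xi=V^{-1/2}\sum_uu(\widehat s_u-\mathbb E\widehat s_u)$. The pairs in $U$ are disjoint, so the summands are independent. For each unit vector $w$, Hoeffding's inequality gives
$$\mathbb P\big(|w^T\xi|>\alpha/2\big)\le2\exp\big(-r\alpha^2/(32L^2)\big).$$
Take a union bound over the directions of the at most $|Y|^2$ vectors $V^{-1/2}(x-y)$, or over a $\frac12$-net of the sphere with at most $5^d$ points. With $r=\widetilde O(1+\min\{d,\log|Y|\}/\epsilon^2)$, the random error is at most $\alpha$ for all pairs in (2). $\square$

### C. Small Pools

Throughout this subsection $Y$ is small. Hoeffding's inequality and a union bound give the following fact.

**Sampling fact.** Fix a distribution and at most $|Y|^{4D}$ events. Outside an exceptional event, their frequencies in $N$ independent draws are all within $\beta/4$ of their probabilities.

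For a partition of $Y$ into *cells*, let $\nu$ be the law of $(x,y)$, where $x$ is uniform on $Y$ and $y$ is uniform on the cell of $x$. Both marginals of $\nu$ are uniform.

Let $\mathcal O$ be the set of orders on $Y$ induced by linear functions, with equal values ordered by the fixed rule. It contains $\prec$. Since $h$ linear forms on $\mathbb R^d$ have at most $(2h+1)^d$ sign patterns, $|\mathcal O|\le|Y|^{2d}$.

**Algorithm 2: Split$(Y,m)$**, for $N\le m\le\min\{|Y|,\lceil e^{L/2}\rceil\}$

Start with the single cell $Y$, and repeat $2L$ times:

1. Draw and test $N$ pairs from $\nu$. If at least $\beta N$ are flagged, *exit early*.
2. Choose an order in $\mathcal O$ that agrees with all unflagged pairs.
3. Sort each cell $C$ with $|C|>|Y|/m$ by this order. Draw a uniform integer $i\in[|C|/4,3|C|/4]$, and cut $C$ after its $i$th item. That item is the *pivot* of $C$.

To *verify* an item, test it against the pivot of each cell that contained it and was cut. The item passes if all these tests report the predicted order. Two items that pass and lie in different final cells have a known order, because a pivot separates them.

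**Lemma A.3.** Split has at most $4m$ cells at all times. If it does not exit early, each final cell has at most $|Y|/m$ items. With probability at least $2/3$, either it exits early or there is a set of at least $3|Y|/4$ items that pass whenever verified.

*Proof.* Each cut leaves between one quarter and three quarters of a cell on either side. So all cells have at least $|Y|/(4m)$ items. The second claim follows from $(3/4)^{2L}\le1/m$.

At a level without exit, call a pair *bad* if it is faint or if the chosen order disagrees with $\prec$ on it. Every sampled bad pair was flagged. The sampling fact, applied over $\mathcal O$, gives $\nu(\text{bad})\le5\beta/4$.

A pivot is uniform on at least one third of its cell. Hence the expected fraction of items that form a bad pair with their pivot is at most $4\beta$ per level, and at most $8L\beta=0.08$ in total. By Markov's inequality, the total fraction exceeds $1/4$ with probability at most $0.32$. All other items pass. $\square$

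**Lemma A.4.** Let $|Y|\ge N$. Suppose that $N$ pairs are drawn from $\nu$, and that at least $\beta N$ of them are ties and are harvested. Then each cell has a *center* such that at least $\beta|Y|/2$ items $x$ form a tie with the center $y$ of their cell and satisfy $|x-y|_V^2\le\kappa$.

*Proof.* After harvesting, consider the pairs that either contain an item of $U$, or are ties with $|x-y|_V^2\le\kappa$. This set contains every scanned pair. It is determined by the fewer than $D$ pairs just added, so the sampling fact gives it mass at least $3\beta/4$. Pairs containing an item of $U$ have mass at most $4D/|Y|\le\beta/4$. The rest have mass at least $\beta/2$. Averaging over $y$ in each cell gives the centers. $\square$

**Lemma A.5.** Cluster can be implemented as stated in Section II-B.

*Proof.* Put $m=\lceil e^{L/2}\rceil$. While $|Y|\ge m$, run Split$(Y,m)$. If it exits early, harvest the flagged pairs of its last level. Otherwise draw $N$ pairs from the final $\nu$, verify their items, and harvest the pairs in which both items pass.

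We check that these last pairs are ties. The scores of the pivots above a final cell cut out an interval of $[-B,B]$, which contains the score of each passing item of that cell. These intervals have disjoint interiors, so at most $2B/\tau$ of them are longer than $\tau$. The probability that any of the $N$ pairs lies in such a cell is at most $2NB/(\tau m)\le e^{-L/4}$, which is exceptional.

Next, choose in each cell the item $y$ that maximizes the number of items $x$ in the cell with $|x-y|_V^2\le\kappa$. Make these items a cluster, and remove them from $Y$.

If three quarters of the items pass, then both items pass with $\nu$-probability at least $1/2$, so at least $\beta N$ pairs are harvested. By Lemmas A.3 and A.4, each iteration therefore removes a fraction $\beta/2$ of $Y$ with conditional probability at least $1/2$. At most $400L^4$ such iterations are needed, so $L^5$ iterations suffice outside an exceptional event.

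Make the remaining items singletons. There are at most $4mL^5+m\le M$ clusters. Since $V$ only grows, each has squared diameter at most $4\kappa$ at the end. Each iteration uses $\widetilde O(d)$ tests in $\widetilde O(1)$ batches. $\square$

**Lemma A.6.** Classify can be implemented as stated in Section II-B.

*Proof.* Put $m=16N$. While $|Y|\ge m$, run Split$(Y,m)$, label some items as follows, and remove them from $Y$.

*Early exit.* Harvest the flagged pairs of the last level, and run Estimate$(Y)$. Say that $y$ *accepts* $x$ if
$$|x-y|_V\le1\quad\text{and}\quad|\widehat\theta^T(x-y)|\le\omega+3\alpha .$$
In each cell, probe the item $y$ that accepts the most items of that cell. By Lemma A.4 and (2), at least $\beta|Y|/2$ items are accepted in total. Each satisfies $|s(x)-s(y)|\le\omega+6\alpha$.

If $\omega\le\alpha$, set $z(x)=z(y)$, so that $z(x)s(x)\ge-8\alpha$.

Otherwise the annotator is noisy and $\alpha<\omega=1$. Let $z(x)$ be the sign of $\widehat c(y)+\widehat\theta^T(x-y)$. If $|s(y)|\le8$, this number is within $4\alpha$ of $s(x)$. If $|s(y)|>8$, then $|\widehat c(y)|\ge7$, $|\widehat\theta^T(x-y)|\le4$ and $|s(x)-s(y)|\le7$. In that case both $z(x)$ and $s(x)$ have the sign of $s(y)$.

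*No early exit.* Here we use an ellipsoidal version of the inference rule in [3]. Draw $N$ uniform items and verify them. Keep each draw that passes and is the first in its cell. A draw falls in a previously hit cell with conditional probability at most $N/m=1/16$, so at most $N/8$ draws do. If three quarters of the items pass, then at least $5N/8$ draws pass, and at least $N/2$ are kept. The order of the kept items is known. Probe them all.

Scan the positively labeled ones in increasing order, and select the first as $a_1$. Given $a_1,\dots,a_j$, put
$$H_j=I+\sum_{i<j}(a_{i+1}-a_i)(a_{i+1}-a_i)^T,$$
and select as $a_{j+1}$ the next item $x$ with $|x-a_j|_{H_j}>1$. By Lemma A.1, at most $D$ items are selected.

Label positive every $x\in Y$ with $|x-a_j|_{H_j}\le1$ for some $j$. The gaps $s(a_{i+1})-s(a_i)$ are nonnegative, so (1) gives
$$|s(x)-s(a_j)|\le\sqrt{\theta^TH_j\theta}\le\alpha+s(a_j)-s(a_1).$$
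Hence $s(x)\ge s(a_1)-\alpha\ge-2\alpha$. Treat the negatively labeled items symmetrically, scanning in decreasing order. An item reached by both rules may take either label.

The labeled set contains all kept draws, and it is determined by two sequences of at most $D$ items. When at least $N/2$ draws are kept, the sampling fact shows that it contains at least a quarter of $Y$.

Thus each iteration removes a fraction $\beta/2$ of $Y$ with conditional probability at least $1/2$. As in Lemma A.5, $L^5$ iterations suffice. Finally, probe the fewer than $m$ remaining items. In total the procedure uses $\widetilde O(d)$ tests and probes, and $\widetilde O(1)$ calls to Estimate on small sets, all in $\widetilde O(1)$ batches. $\square$
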